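# Metric Blow-Up: Non-Convergence and Exponential Lower Bounds for the Metric-Compatible Variant of AdamFLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamFLIP handles equality constraints by applying Adam to a feedback-linearized Lagrangian gradient. Its convergence guarantee concerns a metric-compatible variant. It rests on the claim that this gradient is bounded whenever the iterates stay in a compact set where the constraint Jacobian has full rank. We show that the claim is false and determine how much of the guarantee survives.

The deciding quantity is the *load*: the feedback gain times the length of the Gauss–Newton step on the constraints. The guarantee holds if the upper limit of the load is below one, and this constant is sharp. For all hyperparameters and every admissible stepsize schedule, we construct a smooth planar problem, with load bounded by any prescribed number above one, whose bounded iterates never approach feasibility. With nonzero momentum and small stepsizes, failure also occurs on an open set of two-constraint problems and initial points.

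We then prove a lower bound that holds problem by problem. Take one constraint, and start near a feasible non-KKT point where its partial derivatives are all nonzero. Above an explicit gain threshold, every nonincreasing, nonsummable schedule with small first step $\eta_1$ needs $\exp(\Omega(1/\eta_1))$ iterations to reach a fixed accuracy. If the constraint is affine and the objective coercive, the proposed schedule $\eta/(\sqrt t\log t)$ needs $\exp(\Theta(\eta^{-2}\log^2(1/\eta)))$ iterations above the threshold as $\eta\to0$, and polynomially many below it.

## 1 Introduction

Feedback linearization (FL) treats the multiplier of an equality-constrained problem as a control input, chosen so that the constraint violation decays at a prescribed rate [2, 3]. Its convergence theory allows any preconditioner that is uniformly bounded above and below [3]. Neural networks, however, are usually trained with the history-dependent preconditioner of Adam [4].

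Lu, Zhang, Mou, Li and Lin [1] combine the two ideas in AdamFLIP, an optimizer for hard constrained physics-informed neural networks (PINNs). For their analysis they introduce a variant that computes the multiplier in the adaptive metric and uses the monotone second moment of AMSGrad [5]. They bound the stepsize-weighted sum of its KKT residuals by $\mathcal O(1+\sum_t\eta_t^2)$, deduce the rate $\mathcal O(\log T/\sqrt T)$, and ask whether it can be improved.

The constant in that bound depends on $G=\sup_t\|g_t\|$, where $g_t$ is the Lagrangian gradient. In [1], finiteness of $G$ is stated as a consequence of compactness and full rank. This would be immediate if $g_t$ were a function of the iterate alone. In the variant, $g_t$ also depends on the metric, which is built from earlier values of $g_t$. This paper studies the resulting loop.

**Our Contributions.** First, we find the sharp load threshold for the guarantee. It holds below the threshold (Theorem 1). Just above, convergence can fail for every choice of hyperparameters and admissible stepsizes (Theorem 2). Second, with nonzero momentum, we give a failure that persists under small perturbations of the problem and the initial point, for all small stepsizes (Theorem 3). Third, we show that the hidden constant is exponentially large for small stepsizes and large gain, even when $G$ is finite (Theorem 4). This holds near every feasible non-KKT point with a generic Jacobian, for one constraint with any momentum, or several constraints with small momentum. Under an additional sublevel-set condition we prove an upper bound of the same form. Finally, either of two one-line changes restores the guarantee (Proposition 2).

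These results concern the variant that [1] analyzes, not the Euclidean-multiplier algorithm used in its experiments. Earlier work is discussed in Appendix A.

## 2 Preliminaries: The Metric-Compatible AdamFLIP Variant

Consider
$$\min_{\theta\in\mathbb R^n} f(\theta)\quad\text{s.t.}\quad h(\theta)=0,$$
where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^q$ are $C^2$. We write $h_t=h(\theta_t)$ and $J_t=J_h(\theta_t)$. Unmarked norms are Euclidean or spectral. Powers, moduli and maxima of vectors are elementwise.

> **Algorithm 1** (Algorithm 2 of [1]). Given $\theta_1$, stepsizes $\eta_t$, $\beta_1,\beta_2\in[0,1)$, $\delta>0$ and a gain $\kappa>0$, set $m_0=v_0=\bar v_0=0$. For $t=1,2,\dots$:
> 1. $w_t=\bar v_{t-1}^{1/2}+\delta$, $\;W_t=\operatorname{diag}(w_t)$, $\;D_t=W_t^{-1}$.
> 2. $M_t=J_tD_tJ_t^\top$, $\;\lambda_t=-M_t^{-1}(J_tD_t\nabla f(\theta_t)-\kappa h_t)$, $\;g_t=\nabla f(\theta_t)+J_t^\top\lambda_t$.
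> 3. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$, $\;v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 4. $\hat m_t=m_t/(1-\beta_1^t)$, $\;\tilde v_t=v_t/(1-\beta_2^t)$, $\;\bar v_t=\max\{\bar v_{t-1},\tilde v_t\}$.
> 5. $\theta_{t+1}=\theta_t-\eta_tD_t\hat m_t$.

We call the entries of $w_t$ the *weights*. As in [1], progress is measured by
$$\mathcal R_t=\|r_t\|^2+\|h_t\|_1,\qquad r_t=\nabla f(\theta_t)+J_t^\top\lambda_t^\dagger,\qquad \lambda_t^\dagger=-M_t^{-1}J_tD_t\nabla f(\theta_t).$$
Let $S_T=\sum_{t\le T}\eta_t$.

**Assumption 1** (Compactness and rank). All iterates lie in a compact set $\mathcal C$ on which $J_h$ has rank $q$.

**Assumption 2** (Admissible stepsizes). The stepsizes are nonincreasing, $0<\eta_t\le1/\kappa$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

These are the assumptions of [1], without the bound on $g_t$ that is asserted there to follow from them. The argument of [1] establishes the following conditional statement, whose proof we recall in Appendix C.

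**Proposition 1** (Lu et al. [1]). *Let Assumptions 1–2 hold. Suppose the weights, however generated, are nondecreasing in $t$ and lie in $[\delta,\bar w]$. Then*
$$\sum_{t}\eta_t\mathcal R_t\le C\Big(1+\sum_t\eta_t^2\Big),\qquad\text{so}\qquad \min_{t\le T}\mathcal R_t=\mathcal O(1/S_T),\tag{1}$$
*where $C$ depends only on $f,h,\mathcal C,\kappa,\beta_1,\delta$ and $\bar w$.*

## 3 The Feedback Loop Between Multiplier and Metric

**Splitting the direction.** The preconditioned gradient $d_t=D_tg_t$ is the sum of a tangential part $\tau_t=D_tr_t$ and a restoring part $\nu_t=\kappa D_tJ_t^\top M_t^{-1}h_t$. Direct computation gives
$$J_t\tau_t=0,\qquad J_td_t=\kappa h_t,\qquad \nabla f(\theta_t)^\top\tau_t=r_t^\top D_tr_t=\tau_t^\top W_t\tau_t.\tag{2}$$

**The load.** Define
$$\gamma(\theta)=\min\{\|d\|:J_h(\theta)d=\kappa h(\theta)\},\qquad \gamma_\infty(\theta)=\min\{\|d\|_\infty:J_h(\theta)d=\kappa h(\theta)\}.$$
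We call $\gamma$ the *load*. Note that $\gamma_\infty\le\gamma$, and that $\gamma_\infty=\kappa|h|/\|\nabla h\|_1$ for one constraint.

AMSGrad raises a weight until the corresponding entry of $d_t$ has root mean square at most one. By (2), FL insists that $\|d_t\|_\infty\ge\gamma_\infty(\theta_t)$ whatever the weights are. When $\gamma_\infty>1$, these demands conflict. Larger weights produce a larger multiplier, which produces larger weights. The running maximum makes the increase permanent, and the tangential step shrinks in proportion.

**A worked example.** Take $h(\theta)=\theta$ on $\mathbb R$, $\theta_1=1$ and $\eta_t\le10^{-5}$. Use $\kappa=10^3$ and $\beta_2=0.999$, the values from the experiments of [1]. Then $d_t=10^3\theta_t$, and each of the first 50 steps lowers $\theta_t$ by at most $0.01$. For $t\le51$ we get $w_{t+1}\ge\sqrt{1-\beta_2}\,d_tw_t\ge15.8\,w_t$. Hence $w_{52}>10^{61}\delta$.

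**Remark 1** (Connection with reweighted least squares). For $f=0$ and $\beta_2=0$, and ignoring $\delta$, the recursion reads $w\leftarrow w\max\{1,|d|\}$, where $d$ is a weighted least-norm solution. This is essentially the scheme of Ene and Vladu [6] for $\ell_\infty$ regression, which descends from Lawson [7]. There, growing weights serve as an infeasibility certificate. Here they also divide the learning rate.

## 4 Theoretical Limits of the Variant

### 4.1 A Sharp Threshold for Convergence

**Theorem 1** (Convergence below the threshold, proof in Appendix C). *Let Assumption 1 hold and let $G_f=\max_{\mathcal C}\|\nabla f\|$. For every $\bar\gamma\in[0,1)$,*
$$\sup_t\|w_t\|_\infty\le\frac{(G_f+\delta)^2}{(1-\bar\gamma)^2\delta}\prod_{t\ge1}\Big(1+\big(\gamma(\theta_t)-\bar\gamma\big)_+\Big).$$
*Consequently, (1) holds under Assumptions 1–2 if $\limsup_t\gamma(\theta_t)<1$.*

The constant one cannot be increased, however the algorithm is tuned.

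**Theorem 2** (Non-convergence above the threshold, proof in Appendix D). *Fix any $\bar\gamma>1$, any $\beta_1,\beta_2,\delta,\kappa$, and any stepsizes satisfying Assumption 2. There are a point $\theta_1\in\mathbb R^2$ and a $C^\infty$ constraint $h:\mathbb R^2\to\mathbb R$ with the following properties.*

1. *The feasible set is nonempty, $\nabla h$ and $\nabla^2h$ are bounded, and $\inf_{\mathbb R^2}\|\nabla h\|>0$.*
2. *With $f\equiv0$, the iterates satisfy Assumption 1, and $\gamma(\theta_t)\le\bar\gamma$ for all $t$.*
3. *$\|g_t\|$ grows at least geometrically, and $h(\theta_t)\ge1$ for all $t$.*

This constraint is tailored to the schedule. With momentum, no tailoring is needed.

**Theorem 3** (Robust non-convergence, proof in Appendix E). *Fix $\beta_1\in(0,1)$ and any $\beta_2,\delta,\kappa$. There are a real-analytic diffeomorphism $h:\mathbb R^2\to\mathbb R^2$, a compact annulus $\mathcal A$ on which $h\neq0$, a nonempty open set $\mathcal U\subset\mathcal A$ and $\bar\eta>0$ with the following property. For every objective $f$, every $\theta_1\in\mathcal U$ and all stepsizes $\eta_t\in(0,\bar\eta]$, the iterates stay in $\mathcal A$ forever. The same holds for every constraint sufficiently $C^1$-close to $h$ on $\mathcal A$.*

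**Remark 2** (Implications for the original guarantee). Both examples satisfy Assumptions 1–2 and have $\inf_t\mathcal R_t>0$. Thus Theorem 1 of [1] is correct if boundedness of $g_t$ is read as an additional hypothesis, and false if it is read as a consequence of the others.

### 4.2 An Exponential Lower Bound

We now show that assuming $g_t$ bounded does not remove the difficulty.

**Assumption 3** (Generic non-optimal point). We have $q<n$. The point $\theta^\circ$ is feasible and is not a KKT point, and all $q\times q$ minors of $J_h(\theta^\circ)$ are nonzero.

**Assumption 4** (Used only for upper bounds). The set $\{f\le f(\theta^\circ)+1,\ \|h\|\le1\}$ is compact, and the minors are nonzero throughout it.

Assumption 4 follows from Assumption 3 when $f$ is coercive and $h$ is affine. Let
$$N(c)=\#\{t\ge1:S_t\le c\}.$$

**Theorem 4** (Exponential stall, proof in Appendix F). *Let Assumption 3 hold. There is $\beta_*\in(0,1]$, equal to $1$ when $q=1$, such that every $\beta_1<\beta_*$ admits a neighborhood $\mathcal U$ of $\theta^\circ$ and an $\varepsilon_0>0$ with the following property. For every $\theta_1\in\mathcal U$ and all $\beta_2,\delta,\kappa$, there are $c,C,\bar\eta>0$ such that the statements below hold for every positive nonincreasing schedule with $\sum_t\eta_t=\infty$.*

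*(a) If $\gamma_\infty(\theta_1)>1$ and $\eta_1\le\bar\eta$, then $\mathcal R_t\ge\varepsilon_0$ whenever $S_{t-1}\le e^{cN(c)}$. In particular,*
$$\sum_t\eta_t\mathcal R_t\ge\varepsilon_0\,e^{cN(c)}.$$

*(b) If Assumption 4 holds and $\eta_1+\sum_t\eta_t^2\le\bar\eta$, then Assumptions 1–2 hold, $g_t$ is bounded, and*
$$\sum_t\eta_t\mathcal R_t\le e^{CN(C)}.$$

*(c) If, in the setting of (b), $h$ is a single affine constraint and $\gamma_\infty(\theta_1)<1$, then $\sum_t\eta_t\mathcal R_t\le C$.*

Let $T_\varepsilon=\min\{t:\mathcal R_t\le\varepsilon\}$ for a fixed $\varepsilon\in(0,\varepsilon_0)$. Since $N(c)\ge\lfloor c/\eta_1\rfloor$, part (a) gives $T_\varepsilon\ge\exp(\Omega(1/\eta_1))$. This includes constant stepsizes.

The schedule of [1] is $\eta_t=\eta/(\sqrt t\log t)$ for $t\ge2$, and we set $\eta_1=\eta_2$. It has $S_t\sim2\eta\sqrt t/\log t$, so $N(c)=\Theta(\eta^{-2}\log^2(1/\eta))$ for each fixed $c$. Combining Theorem 4 with $\varepsilon S_{T_\varepsilon-1}\le\sum_t\eta_t\mathcal R_t$ gives the following.

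**Corollary 1** (Phase transition). *In Theorem 4, let $f$ be coercive and $h(\theta)=a^\top\theta-b$ with all $a_i\ne0$. For this schedule, as $\eta\to0$,*
$$T_\varepsilon=\begin{cases}\mathcal O\big(\eta^{-2}\log^2(1/\eta)\big)&\text{if }\kappa|h(\theta_1)|<\|a\|_1,\\[2pt] \exp\Big(\Theta\big(\eta^{-2}\log^2(1/\eta)\big)\Big)&\text{if }\kappa|h(\theta_1)|>\|a\|_1.\end{cases}$$

**Remark 3** (How far the guarantee can be improved). The lower bound needs no hard instance. It applies to $\min\frac12(x^2+y^2)$ subject to $x+y=0$, started near $(1,-1)$ with $\kappa|x_1+y_1|>2$. In the regime of Theorem 4(a), no bound of the form $\operatorname{poly}(1/\eta_1)\,T^{-\alpha}$ holds for any $\alpha>0$. An improvement to the rate $\mathcal O(1/T)$ sought in [1] would therefore still carry an exponential constant in this regime.

### 4.3 Two Repairs

**Proposition 2** (Breaking the loop, proof in Appendix C). *Modify Algorithm 1 in either of the following ways:*

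1. *use $w_t=\bar v_{t-1}^{\,p}+\delta$ with $0<p<1/2$;*
2. *use $v_t=\beta_2v_{t-1}+(1-\beta_2)r_t^2$.*

*Then Assumptions 1–2 imply (1), with a constant that depends on $\mathcal C$ but not otherwise on the schedule.*

Together with Theorem 2, this shows that Adam's exponent $1/2$ is the smallest one at which the guarantee fails.

## 5 Conclusion and Future Work

Computing the FL multiplier in the adaptive metric removes a mismatch, but it closes a loop that is unstable when the requested restoring step is too long. The loop can prevent convergence altogether. On generic problems with one constraint, small stepsizes and large gain, it delays convergence exponentially. Two questions remain: whether Theorem 4 holds for several constraints with arbitrary momentum, and whether non-convergence can occur for real-analytic data without momentum.

## A Related Works: Adaptive Constrained Methods and Lower Bounds

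One line of work proves convergence of preconditioned methods with equality constraints. The FL analysis in [3] assumes uniform bounds on the metric, which is the property that fails here. Wang et al. [8] build Adam moments from Euclidean projected gradients, and O'Neill [9] keeps separate accumulators for the tangential step and the constraint violation. Neither feeds a metric-dependent restoring term into the metric. Our second repair adapts their separation. The first uses the partial adaptivity of Padam [10].

A second line gives negative results for adaptive methods. The examples of Reddi et al. [5] use changing losses and are repaired by AMSGrad. The limit cycles of Bock and Weiß [11] use a constant stepsize. Our examples are deterministic, include the AMSGrad maximum, and allow vanishing stepsizes. The deterministic lower bounds for AMSGrad in [12, 13] are polynomial.

The closest exponential bound is that of Yang et al. [12]. They show that gradient descent incurs an exponential constant when its stepsize is too large, and that deterministic AMSGrad-norm without momentum avoids it. In Theorem 4 the situation is reversed: adaptivity creates the constant, and smaller stepsizes enlarge it.

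We borrow three techniques. The dual certificate in Appendix F is standard for $\ell_\infty$ reweighting [6]. Prescribing a trajectory and then interpolating a function follows the style of [14]. Lemma 2(iii) is a uniform version of the scaled pseudoinverse bound of Dikin, Stewart and Todd; see [15].

## B Discussion on the Limitations

In the original AdamFLIP, $g_t$ depends only on $\theta_t$, so the loop is absent. Our results say nothing against the experiments of [1]. Like the theory in [1], we work with full-rank Jacobians, which squared PINN losses lack at exact feasibility.

Theorem 4 concerns small stepsizes. For an affine constraint, the large step $\eta_1=1/\kappa$ reaches feasibility at once, and our argument does not apply. We do not treat the boundary cases in which $\gamma$ or $\gamma_\infty$ equals one.

## C Proofs of Theorem 1 and Propositions 1–2

We first fix notation for all the proofs. Let $B=(1-\beta_2)^{-1/2}$ and $a_{t,s}=(1-\beta_1)\beta_1^{t-s}/(1-\beta_1^t)$ for $s\le t$, with $0^0=1$. Then $\sum_sa_{t,s}=1$, and
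$$1-\beta_1\le a_{t,t}\le1-\beta_1+\beta_1^t,\qquad\sum_{s\le j}a_{t,s}\le\beta_1^{t-j}.\tag{3}$$
The update is $\theta_{t+1}=\theta_t-\eta_tu_t$, where
$$u_t=D_t\hat m_t=\sum_{s\le t}a_{t,s}D_tW_sd_s,\qquad0\prec D_tW_s\preceq I.\tag{4}$$

Put $\ell_t=\|\theta_{t+1}-\theta_t\|$, $\Delta_t=\|D_{t+1}-D_t\|$ and $E_t=\sum_{j\le t}\beta_1^{t-j}(\ell_j+\Delta_j)$. Monotonicity of the weights gives $\sum_t\Delta_t\le n/\delta$. By (3), for nonincreasing stepsizes,
$$\ell_t+\sum_sa_{t,s}\big(\|\theta_t-\theta_s\|+\|D_t-D_s\|\big)\le E_t,\qquad\sum_{t\le T}\eta_tE_t\le\frac{1}{1-\beta_1}\Big(\sum_{t\le T}\eta_t\ell_t+\frac{\eta_1n}{\delta}\Big).\tag{5}$$

**Lemma 1** (Weight recursion). *For any sequence $g_t=W_td_t$, the following hold coordinatewise.*

*(i) $w_t\le w_{t+1}\le\max\{w_t,\delta+|g_t|\}\le(1+|d_t|)w_t$.*

*(ii) $|g_s|\le Bw_t$ for $s<t$. Hence $|u_t-a_{t,t}d_t|\le B$.*

*(iii) If $|d_{s,i}|=\gamma_0>1$ for all $s$, then $w_{t+1,i}\ge\delta\varrho^t$, where $\varrho^2=1+(1-\beta_2)(\gamma_0^2-1)$.*

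*Proof.* We have $\tilde v_1=g_1^2$ and $\tilde v_t=(1-b_t)\tilde v_{t-1}+b_tg_t^2$, where $b_t=(1-\beta_2)/(1-\beta_2^t)\in[1-\beta_2,1]$. Thus $(1-\beta_2)g_t^2\le\tilde v_t\le\max\{\bar v_{t-1},g_t^2\}$, which gives (i) and (ii). In (iii), $\tilde v_{1,i}=\gamma_0^2\delta^2\ge\varrho^2\delta^2$. For $t\ge2$ we have $g_{t,i}^2\ge\gamma_0^2\tilde v_{t-1,i}$, so $\tilde v_{t,i}\ge\varrho^2\tilde v_{t-1,i}$. ∎

*Proof of Proposition 1 (following [1]).* For $\theta\in\mathcal C$ and diagonal $D$ with $\bar w^{-1}I\preceq D\preceq\delta^{-1}I$, the matrix $J_hDJ_h^\top$ is uniformly positive definite. So $\lambda^\dagger$ and $g$ are bounded Lipschitz functions of $(\theta,D)$. Hence $\ell_t\le C\eta_t$ and, by (5), $\|\hat m_t-g_t\|\le CE_t$.

Let $\Psi=f+(1+\sup_t\|\lambda_t^\dagger\|_\infty)\|h\|_1$. We have $J_td_t=\kappa h_t$ and $\nabla f(\theta_t)^\top d_t=r_t^\top D_tr_t-\kappa h_t^\top\lambda_t^\dagger$. Since $\kappa\eta_t\le1$, Taylor expansion gives
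$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-\eta_t\big(\|r_t\|^2/\bar w+\kappa\|h_t\|_1\big)+C\eta_tE_t.$$
Sum over $t$ and apply (5). ∎

*Proof of Theorem 1.* Let $\omega_t=\|w_t\|_\infty$. By (2) and Cauchy–Schwarz, $r_t^\top D_tr_t\le G_f^2/\delta$. Since $M_t\succeq J_tJ_t^\top/\omega_t$,
$$(g_t-r_t)^\top D_t(g_t-r_t)=\kappa^2h_t^\top M_t^{-1}h_t\le\omega_t\gamma(\theta_t)^2.$$
Using $D_t\succeq I/\omega_t$, we obtain
$$\|r_t\|\le G_f\sqrt{\omega_t/\delta},\qquad\|g_t\|\le\gamma(\theta_t)\omega_t+G_f\sqrt{\omega_t/\delta}.\tag{6}$$

Let $\omega_*=(G_f+\delta)^2/((1-\bar\gamma)^2\delta)$ and $\hat\omega_t=\max\{\omega_t,\omega_*\}$, so that $\hat\omega_1=\omega_*$. Then
$$\delta+\|g_t\|\le\gamma(\theta_t)\hat\omega_t+(G_f+\delta)\sqrt{\hat\omega_t/\delta}\le(\gamma(\theta_t)+1-\bar\gamma)\hat\omega_t.$$
Lemma 1(i) gives $\hat\omega_{t+1}\le(1+(\gamma(\theta_t)-\bar\gamma)_+)\hat\omega_t$, which proves the bound. If $\limsup_t\gamma(\theta_t)<\bar\gamma<1$, only finitely many factors exceed one, and Proposition 1 applies. ∎

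*Proof of Proposition 2.* Inequality (6) holds for any weights that are at least $\delta$. For the first modification, let $G_t=\max_{s\le t}\|g_s\|$ and $\Gamma=\max_{\mathcal C}\gamma$. Then $\omega_s\le\delta+G_t^{2p}$ for $s\le t$, so
$$G_t\le\Gamma(\delta+G_t^{2p})+G_f\sqrt{1+G_t^{2p}/\delta}.$$
As $2p<1$, this bounds $G_t$, and hence the weights, uniformly.

For the second modification, Lemma 1(i) holds with $r_t$ in place of $g_t$ in the middle bound. The preceding proof, without the load term, gives $\omega_t\le(G_f+\delta)^2/\delta$. In both cases Proposition 1 applies. ∎

## D Proof of Theorem 2

Fix $\gamma_0\in(1,\bar\gamma)$. We first prescribe the directions $d_t$, set $g_t=W_td_t$, and generate $\theta_t=(x_t,y_t)$ by lines 1 and 3–5 of the algorithm. The two coordinates then evolve separately. Afterwards we find a constraint for which line 2 returns these same $g_t$.

The trajectory consists of laps. Lap $k$ comprises the times $t_{k-1}<t\le t_k$, where $t_0=0$. With $\sigma_k=(-1)^{k-1}$, we set in lap $k$
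$$d_{t,1}=\gamma_0\sigma_k,\qquad d_{t,2}=0\quad\text{unless }t=t_k.$$
Thus the iterate runs along one of two horizontal strips and jumps to the other at time $t_k$. The time $t_1$ will be large, and constants $c,C$ do not depend on $t_1$ or $k$.

**Step 1: horizontal motion.** By (4), $|u_{t,1}|\le\gamma_0$. Choose $j_0\ge1$ with $\beta_1^{j_0}\le(1-\beta_1)/2$, and let $c_0=\gamma_0(1-\beta_1)/2$. By (3) and (4),
$$\sigma_ku_{t,1}\ge c_0\quad\text{in lap }k,\text{ provided }k=1\text{ or }t\ge t_{k-1}+j_0.\tag{7}$$

Call $t$ *good* if $\eta_t\ge t^{-2}$. There are infinitely many good times because $\sum_t\eta_t=\infty$. Take a good $t_1$ so large that
$$\gamma_0\Big(j_0\eta_{t_1}+\sum_{t>t_1}t^{-2}\Big)\le\tfrac12.$$
The increments do not depend on $x_1$, so we can choose $x_1$ to make $x_{t_1}=-1$. For $k\ge2$, let $t_k$ be the first good $t>t_{k-1}$ with $\sigma_kx_t\le-1$.

We claim that $t_k$ exists and $\sigma_kx_{t_k}\in[-\frac32,-1]$. By induction, $\sigma_kx_{t_{k-1}}\in[1,\frac32]$. During the next $j_0$ steps, $\sigma_kx_t$ stays in $[\frac12,2]$. After that it decreases by between $c_0\eta_t$ and $\gamma_0\eta_t$ per step. It therefore passes $-1$, with overshoot at most $\gamma_0\eta_{t_1}$. All remaining steps before $t_k$ occur at times that are not good, and add at most $\gamma_0\sum_{t>t_1}t^{-2}$. This proves the claim.

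The same argument shows that $|x_t|\le2$ for $t\ge t_1$, and that
$$|x_t-x_{t_k}|\ge c_0\eta_{t_k}\quad\text{for all }t\ne t_k\text{ in lap }k.\tag{8}$$

For $k\ge2$ we have $|x_{t_k}-x_{t_{k-1}}|\ge2$, so $\sum_{t=t_{k-1}}^{t_k-1}\eta_t\ge2/\gamma_0$. Monotonicity of the stepsizes and Cauchy–Schwarz then give, respectively,
$$\sum_k\eta_{t_k}\le\eta_{t_1}+\frac{\gamma_0}2\sum_{t\ge t_1}\eta_t^2,\qquad k\le1+\frac{\gamma_0}{2}S_{t_k}\le C\sqrt{t_k}.\tag{9}$$

**Step 2: vertical motion.** Let $e_k=B\eta_{t_{k-1}}/(1-\beta_1)$ for $k\ge2$, and $e_1=e_2$. Define
$$\zeta_k=3\sum_{j<k}e_j,\qquad I_k=[\zeta_k-e_k,\zeta_k+e_k].$$
Since $e_k$ is nonincreasing, $I_k$ is at distance at least $e_k\ge\eta_{t_k}$ from every other $I_j$. By (9), all these intervals lie in $[-1,1]$ when $t_1$ is large. Let $Y_k=0$ for odd $k$ and $Y_k=10$ for even $k$.

Set $y_1=0$, and choose $d_{t_k,2}$ so that $y_{t_k+1}=Y_{k+1}+\zeta_{k+1}$. This is possible because $u_{t,2}$ is affine in $d_{t,2}$ with slope $a_{t,t}>0$. For $t_{k-1}<t<t_k$, Lemma 1(ii) and (3) give $|u_{t,2}|\le B\beta_1^{t-t_{k-1}}$. Therefore $y_t\in Y_k+I_k$ throughout lap $k$.

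In particular, the iterates are bounded. Together with (8), this also shows that $\theta_{t_k}$ is at distance greater than
$$\rho_k:=\tfrac12\min\{1,c_0\}\,t_k^{-2}$$
from every other iterate.

**Step 3: the jumps need only tiny perturbations.** Each jump has height at most $12$ and occurs at a good time. Lemma 1(ii) gives $|d_{t_k,2}|\le(12t_k^2+B)/(1-\beta_1)$. By Lemma 1(i), Lemma 1(iii) and (9),
$$w_{t_k,2}\le\delta(Ct_k^2)^k\le\delta e^{C\sqrt{t_k}\log t_k},\qquad w_{t_k,1}\ge\delta\varrho^{t_k-1}.$$

For $t$ in lap $k$, put $\pi_t=w_{t,2}/w_{t,1}$ and
$$p_t=\frac{\gamma_0W_td_t}{d_t^\top W_td_t}=\frac{(\gamma_0^2\sigma_k,\ \gamma_0\pi_td_{t,2})}{\gamma_0^2+\pi_td_{t,2}^2}.$$
Then $p_t=(\sigma_k,0)$ for $t\ne t_k$. For large $t_1$,
$$\|p_{t_k}-(\sigma_k,0)\|\le2\pi_{t_k}(1+d_{t_k,2}^2)\le e^{-ct_k}.\tag{10}$$

**Step 4: the constraint.** Rotate each circle centered at $(0,10)$ by an angle that depends smoothly on its radius, equals $\pi$ for radii at most $3$, and equals $0$ for radii at least $4$. This defines a diffeomorphism of the plane that is the identity outside a disc. Its first component $\xi_0$ therefore satisfies $\inf\|\nabla\xi_0\|>0$. Moreover, $\xi_0(x,y)=\sigma_kx$ near every iterate of lap $k$.

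Take a smooth $\psi$ supported in the unit disc with $\psi(0)=1$, and define
$$\xi(\theta)=\xi_0(\theta)+\sum_k\big\langle p_{t_k}-(\sigma_k,0),\,\theta-\theta_{t_k}\big\rangle\,\psi\Big(\frac{\theta-\theta_{t_k}}{\rho_k}\Big).$$
By (10), the $k$th term has $C^j$ norm at most $C_jt_k^{2j}e^{-ct_k}$. So the series converges in every $C^j$ norm, and $\inf\|\nabla\xi\|>0$ when $t_1$ is large. By the separation in Step 2,
$$\xi(\theta_t)=\sigma_kx_t\in[-2,|x_1|+2],\qquad\nabla\xi(\theta_t)=p_t\qquad\text{for all }t\text{ in lap }k.$$

Let $\varphi$ be smooth with $\varphi'>0$, affine near $+\infty$ and near $-\infty$, and equal to $e^{\kappa(s+2)/\gamma_0}$ for $s\in[-3,|x_1|+3]$. Set $h=\varphi\circ\xi$. Both $\xi$ and $\varphi$ are onto $\mathbb R$, so property 1 holds.

At each iterate, $\nabla h(\theta_t)=(\kappa h_t/\gamma_0)p_t$. With $f\equiv0$, line 2 therefore returns the direction
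$$\frac{\kappa h_tD_t\nabla h(\theta_t)}{\nabla h(\theta_t)^\top D_t\nabla h(\theta_t)}=\frac{\gamma_0D_tp_t}{p_t^\top D_tp_t}=d_t.$$
By induction, the algorithm follows the prescribed trajectory. Along it, $h_t\ge1$ and $\|g_t\|\ge\gamma_0\delta\varrho^{t-1}$. Finally, (10) gives $\gamma(\theta_t)=\gamma_0/\|p_t\|\le\bar\gamma$ when $t_1$ is large. ∎

## E Proof of Theorem 3

In a coordinate whose weight grows rapidly, old gradients are negligible, so the step is shortened by the factor $1-\beta_1$. We arrange for this to happen in one coordinate only. The iterates then follow a distorted Newton flow, which can have a trapping annulus.

**Step 1: the distorted flow.** Let $\operatorname{Rot}(\alpha)$ denote rotation by the angle $\alpha$, and put
$$\Phi=\begin{pmatrix}1&0\\0&1-\beta_1\end{pmatrix},\qquad L=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad A=L^{-1}\operatorname{Rot}(\tfrac\pi2)L=\begin{pmatrix}1&-2\\1&-1\end{pmatrix}.$$
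For $\Theta>0$, define
$$H(z)=\operatorname{Rot}\Big(\frac{\Theta s}{1+s}\Big)Lz,\qquad s=\|Lz\|^2.$$
This is a real-analytic diffeomorphism, inverted by rotating back and applying $L^{-1}$. Its only zero is the origin. Differentiation gives its Newton field:
$$X(z):=J_H(z)^{-1}H(z)=z-\phi(z)Az,\qquad\phi(z)=\frac{2\Theta s}{(1+s)^2}.$$

Let $F=-\Phi X$. The matrix $\Phi A$ has trace $\beta_1>0$ and determinant $1-\beta_1>0$, so its eigenvalues have positive real parts. Hence there is $P\succ0$ with $P\Phi A+(\Phi A)^\top P=I$. For $V(z)=z^\top Pz$,
$$\nabla V^\top F=\phi\|z\|^2-2z^\top P\Phi z,\qquad z^\top F\le\big(\phi\|\Phi A\|-(1-\beta_1)\big)\|z\|^2.$$
Fix $\Theta$ so large that the first expression is positive on the ellipse $V=1$. Then fix a circle $\|z\|=R$ enclosing the ellipse, so large that the second expression is negative on it.

Thus $F$ points strictly into $\mathcal A_0=\{V\ge1,\ \|z\|\le R\}$ along its boundary. Consequently, there is $\epsilon>0$ such that
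$$z+\alpha(F(z)+e)\in\mathcal A_0\quad\text{whenever }z\in\mathcal A_0,\ \|e\|\le\epsilon,\ 0\le\alpha\le\epsilon.\tag{11}$$
Near each boundary curve, this follows from the strict inequality and Taylor expansion. Away from that curve, the step is too short to cross it.

**Step 2: the algorithm follows the flow.** Let $Z=1+\max_{\mathcal A_0}\|X\|$, and fix $\mu\in(0,1)$ with $\mu(Z+3)\le\epsilon/3$. Define
$$\Sigma=\operatorname{diag}\Big(\frac{\mu}{\kappa Z},\frac{B}{\kappa\mu}\Big),\qquad h(\theta)=H(\Sigma^{-1}\theta),\qquad\mathcal A=\Sigma\mathcal A_0.$$
Let $\mathcal U$ be a nonempty open set whose closure lies in the interior of $\mathcal A$.

Run the algorithm on a constraint $\tilde h$ that is $C^1$-close to $h$ on $\mathcal A$, and put $z_t=\Sigma^{-1}\theta_t$. The Jacobian is square and invertible on $\mathcal A$. So, for every $f$, (2) gives $d_t=\kappa\Sigma\tilde X(z_t)$, where $\|\tilde X-X\|\le\mu$ on $\mathcal A_0$ if $\tilde h$ is close enough. By (4),
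$$z_{t+1}=z_t-\kappa\eta_t\tilde u_t,\qquad\tilde u_t=\sum_sa_{t,s}D_tW_s\tilde X(z_s).$$

Suppose $z_1,\dots,z_t\in\mathcal A_0$. Then each step so far has length at most $\kappa Z\bar\eta$.

In the first coordinate, $|d_{s,1}|\le\mu$, so Lemma 1(i) gives $\delta\le w_{s,1}\le\delta/(1-\mu)$. Hence $w_{s,1}/w_{t,1}\in[1-\mu,1]$. Since $X$ is Lipschitz on $\{\|z\|\le R\}$, (3) yields
$$|\tilde u_{t,1}-X_1(z_t)|\le\mu(Z+1)+C\bar\eta.$$

In the second coordinate, Lemma 1(ii) gives $|\tilde u_{t,2}-a_{t,t}\tilde X_2(z_t)|\le\mu$. By (3),
$$|\tilde u_{t,2}-(1-\beta_1)X_2(z_t)|\le2\mu+\beta_1^tZ.$$

Choose $t_*$ with $\beta_1^{t_*}Z\le\epsilon/3$. Then choose $\bar\eta$ so small that $C\bar\eta\le\epsilon/3$, that $\kappa\bar\eta\le\epsilon$, and that $t_*$ steps from $\mathcal U$ cannot leave $\mathcal A$. For $t\ge t_*$ we have $\|\tilde u_t+F(z_t)\|\le\epsilon$, so (11) gives $z_{t+1}\in\mathcal A_0$. The theorem follows by induction. ∎

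## F Proof of Theorem 4

Choose $\rho,\varepsilon_0>0$ such that, on the closed ball $\mathcal B$ of radius $3\rho$ about $\theta^\circ$, the minors are nonzero and $\min_\lambda\|\nabla f+J_h^\top\lambda\|^2\ge\varepsilon_0$. Then $\mathcal R_t\ge\varepsilon_0$ whenever $\theta_t\in\mathcal B$.

If Assumption 4 holds, let $\mathcal K$ be the set appearing there, and take $\rho$ small enough that $\mathcal B\subset\mathcal K$. Otherwise let $\mathcal K=\mathcal B$. Put $G_f=\max_{\mathcal K}\|\nabla f\|$.

**Lemma 2** (Generic Jacobians). *There is $\chi\ge1$ such that every $J=J_h(\theta)$ with $\theta\in\mathcal K$ satisfies $\|J\|\le\chi$ and the following.*

*(i) $\|x\|\le\chi(\|Jx\|+\|x_I\|_\infty)$ for every $x$ and every index set $I$ of size $n-q$.*

*(ii) For every $\lambda$, at least $n-q+1$ entries of $J^\top\lambda$ have modulus at least $\|\lambda\|/\chi$.*

*(iii) $\|DJ^\top(JDJ^\top)^{-1}\|\le\chi$ for every positive diagonal $D$.*

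*Proof.* The $q\times q$ submatrices of $J$ have uniformly bounded inverses on $\mathcal K$. Solving for the entries of $x$ outside $I$ gives (i). Recovering $\lambda$ from any $q$ entries of $J^\top\lambda$ gives (ii).

For (iii), let $y\neq0$, $\lambda=(JDJ^\top)^{-1}y$ and $x=DJ^\top\lambda$. The vectors $x$ and $J^\top\lambda$ have the same signs, so
$$\sum_i|x_i|\,|(J^\top\lambda)_i|=\lambda^\top y\le\|\lambda\|\,\|y\|.$$
By (ii), at least $n-q+1$ entries of $x$ have modulus at most $\chi\|y\|$. By (i), $\|x\|\le\chi(1+\chi)\|y\|$. Enlarging $\chi$ finishes the proof. ∎

If $q=1$, set $\beta_*=1$. Otherwise set $\beta_*=1/(1+\chi^2)$. Let $\mu=1-\beta_1/\beta_*>0$ and $A=\chi/(\mu(1-\beta_1))$, and define
$$\mathcal U=\Big\{\theta:\ \|\theta-\theta^\circ\|<\rho,\quad\|h(\theta)\|<\min\{\rho/A,\tfrac12\},\quad f(\theta)+G_fA\|h(\theta)\|<f(\theta^\circ)+\tfrac12\Big\}.$$
We always take $\bar\eta\le\min\{1,1/\kappa\}$. From now on, constants may depend on the problem, on $\theta_1$ and on $\beta_1,\beta_2,\delta,\kappa$. They never depend on the schedule, the weights or the time.

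**Lemma 3** (Estimates uniform in the metric). *If $\theta_1,\dots,\theta_t\in\mathcal K$, then $\|d_t\|\le C$, $\ell_t\le C\eta_t$, and*
$$\|\tau_t\|\le C/\|w_t\|_\infty,\tag{12}$$
$$\|h_{t+1}\|\le(1-\mu\kappa\eta_t)\|h_t\|+C\eta_tE_t,\tag{13}$$
$$f(\theta_{t+1})\le f(\theta_t)-(1-\beta_1)\eta_t\,r_t^\top D_tr_t+G_f\chi\kappa\,\eta_t\sum_sa_{t,s}\|h_s\|+C\eta_tE_t.\tag{14}$$

*Proof.* By (2), $\|\tau_s\|\le G_f/\delta$. By Lemma 2(iii), $\|\nu_s\|\le\chi\kappa\|h_s\|$ and $\|r_s\|\le(1+\chi^2)G_f$. With (4), these give the bounds on $d_t$ and $\ell_t$.

For (12), we first show that at least $n-q$ weights are comparable to the largest. This is trivial for $t=1$. For $t\ge2$, Lemma 1(i) provides $s<t$ with
$$\|w_t\|_\infty\le\delta+\|g_s\|\le\delta+G_f+\chi\|\lambda_s\|.$$
By Lemma 2(ii) and Lemma 1(ii), at least $n-q+1$ indices $i$ satisfy
$$\|\lambda_s\|\le\chi(|g_{s,i}|+G_f)\le\chi(Bw_{t,i}+G_f).$$
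As $w_{t,i}\ge\delta$, these indices satisfy $\|w_t\|_\infty\le Cw_{t,i}$. Lemma 2(i) and (2) now give
$$\|w_t\|_\infty\|\tau_t\|^2\le C\,\tau_t^\top W_t\tau_t\le CG_f\|\tau_t\|,$$
which proves (12).

For the remaining estimates, write
$$D_tg_s=\tau_s+(D_t-D_s)r_s+D_tW_s\nu_s,\qquad\|D_tg_s\|\le\|d_s\|\le C.\tag{15}$$
Let $Q_{t,s}=J_s(D_tW_s)D_sJ_s^\top M_s^{-1}$. Then $Q_{t,t}=I$ and $\|Q_{t,s}\|\le\chi^2$. If $q=1$, also $0<Q_{t,s}\le1$. Multiplying (15) by $J_s$ gives $J_sD_tg_s=\kappa Q_{t,s}h_s+\mathcal O(\|D_t-D_s\|)$. Replacing $J_s$ on the left by $J_t$, and $h_s$ by $h_t$, costs $\mathcal O(\|\theta_t-\theta_s\|)$. By (5),
$$J_tu_t=\kappa\bar Q_th_t+\mathcal O(E_t),\qquad\bar Q_t=\sum_sa_{t,s}Q_{t,s}.$$
If $q=1$, then $\bar Q_t\in[1-\beta_1,1]$. In general,
$$\|I-\kappa\eta_t\bar Q_t\|\le1-\kappa\eta_t\big(a_{t,t}-(1-a_{t,t})\chi^2\big).$$
In both cases $\|I-\kappa\eta_t\bar Q_t\|\le1-\mu\kappa\eta_t$. The Taylor remainder of $h$ is at most $C\ell_t^2\le C\eta_tE_t$, so (13) follows.

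Similarly, multiplying (15) by $\nabla f(\theta_s)^\top$ and using (2) and (5) gives
$$\nabla f(\theta_t)^\top u_t\ge\sum_sa_{t,s}\big(r_s^\top D_sr_s-G_f\chi\kappa\|h_s\|\big)-CE_t.$$
Drop the nonnegative terms $r_s^\top D_sr_s$ with $s<t$, and expand $f$, to obtain (14). ∎

If $\theta_1,\dots,\theta_T\in\mathcal K$, then summing (13) and using $a_{t,s}\le\beta_1^{t-s}$ yields
$$\chi\kappa\sum_{t\le T}\eta_t\sum_sa_{t,s}\|h_s\|\le\frac{\chi\kappa}{1-\beta_1}\sum_{t\le T}\eta_t\|h_t\|\le A\|h_1\|+C\sum_{t\le T}\eta_tE_t.\tag{16}$$

*Proof of Theorem 4(a).* **Step 1: the weights grow.** By linear programming duality, there is $y$ such that $p=J_1^\top y$ has $\|p\|_1=1$ and $\kappa y^\top h_1=\gamma_\infty(\theta_1)$. While the iterates are in $\mathcal B$, (2) and Lemma 3 give
$$p^\top d_t=\kappa y^\top h_t+y^\top(J_1-J_t)d_t\ge\gamma_\infty(\theta_1)-C\|\theta_t-\theta_1\|,\qquad\|\theta_t-\theta_1\|\le CS_{t-1}.$$
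Fix $\gamma_0\in(1,\gamma_\infty(\theta_1))$. For a small $c_1>0$ and all $t\le N:=N(c_1)$, induction gives $\theta_t\in\mathcal B$ and $p^\top d_t\ge\gamma_0$. By Jensen's inequality, $\sum_i|p_i|d_{t,i}^2\ge\gamma_0^2$ for these $t$.

Choose an integer $j\ge1$ with $\varrho_1^2:=(1-\beta_2^j)\gamma_0^2>1$. Monotonicity of the weights gives
$$w_{t+j,i}^2\ge v_{t+j-1,i}\ge(1-\beta_2)\,w_{t,i}^2\sum_{s=t}^{t+j-1}\beta_2^{t+j-1-s}d_{s,i}^2.$$
If $t+j-1\le N$, it follows that $\sum_i|p_i|(w_{t+j,i}/w_{t,i})^2\ge\varrho_1^2$. So in each such window some weight grows by a factor of at least $\varrho_1$, and none decreases. The product of the weights therefore grows by at least that factor. With $c_2=(\log\varrho_1)/(nj)$,
$$\|w_t\|_\infty\ge C^{-1}e^{c_2\min\{t,N\}}.\tag{17}$$

**Step 2: the iterates stay in $\mathcal B$.** Suppose that $\theta_1,\dots,\theta_T\in\mathcal B$ and $S_T\le e^{c_2N/2}$. By (12), (17) and $N\ge c_1/\eta_1-1$,
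$$\sum_{t\le T}\eta_t\|\tau_t\|\le C\big(\eta_1+S_Te^{-c_2N}\big)\le C\eta_1.$$
Let $\Lambda=\sum_{t\le T}\ell_t$ be the path length. By (4),
$$\ell_t\le\eta_t\sum_sa_{t,s}\big(\|\tau_s\|+\chi\kappa\|h_s\|\big).$$
By (5), $\sum_{t\le T}\eta_tE_t\le C\eta_1(\Lambda+1)$. Hence (16) gives
$$\Lambda\le A\|h_1\|+C\eta_1(\Lambda+1).$$
Since $A\|h_1\|<\rho$, a small $\bar\eta$ forces $\Lambda\le2\rho$, and so $\theta_{T+1}\in\mathcal B$.

By induction, $\theta_t\in\mathcal B$ whenever $S_{t-1}\le e^{c_2N/2}$. Part (a) follows with $c=\min\{c_1,c_2/2\}$. ∎

*Proof of Theorem 4(b).* Suppose $\theta_1,\dots,\theta_T\in\mathcal K$. By (5) and Lemma 3, $\sum_{t\le T}\eta_tE_t\le C\bar\eta$. Then (13), (14) and (16) give
$$\|h_{T+1}\|\le e^{-\mu\kappa S_T}\|h_1\|+C\bar\eta,\tag{18}$$
$$f(\theta_{T+1})+(1-\beta_1)\sum_{t\le T}\eta_t\,r_t^\top D_tr_t\le f(\theta_1)+G_fA\|h_1\|+C\bar\eta.\tag{19}$$
For small $\bar\eta$, the definition of $\mathcal U$ implies $\theta_{T+1}\in\mathcal K$. Thus Assumption 1 holds with $\mathcal C=\mathcal K$, and Assumption 2 holds by hypothesis. With $\bar w=\sup_t\|w_t\|_\infty$, (16) and (19) give
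$$\sum_t\eta_t\mathcal R_t\le C(1+\bar w).\tag{20}$$

By Lemma 2(iii), $\gamma(\theta_t)\le\chi\kappa\|h_t\|\le\chi\kappa$. By (18), for small $\bar\eta$ there is $C_1\ge1$ such that $\gamma(\theta_t)\le\frac12$ whenever $S_{t-1}>C_1$. Theorem 1 with $\bar\gamma=\frac12$ yields
$$\bar w\le C(1+\chi\kappa)^{N(C_1)+1}.$$
So $g_t$ is bounded, by Lemma 1(ii). Since $N(C_1)\ge1$, (20) gives the stated bound after enlarging $C$. ∎

*Proof of Theorem 4(c).* Write $\nabla h=a$, so that $\gamma_\infty(\theta_t)=\kappa|h_t|/\|a\|_1$. Fix $\gamma_0\in(\gamma_\infty(\theta_1),1)$. By (18), for small $\bar\eta$ we have $\gamma_\infty(\theta_t)\le\gamma_0$ for all $t$.

Let $C_0=(G_f+\delta)/\min_i|a_i|$ and $\bar\lambda_t=\max_{s<t}|\lambda_s|$, with $\bar\lambda_1=0$. Lemma 1(i) gives $w_{t,i}\le|a_i|(\bar\lambda_t+C_0)$, so $M_t\ge\|a\|_1/(\bar\lambda_t+C_0)$. Also, $\lambda_t^\dagger$ is a weighted average of the numbers $-\partial_if(\theta_t)/a_i$, so $|\lambda_t^\dagger|\le C_0$. Therefore
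$$|\lambda_t|\le|\lambda_t^\dagger|+\kappa|h_t|/M_t\le C_0+\gamma_0(\bar\lambda_t+C_0).$$
By induction, $\bar\lambda_t\le2C_0/(1-\gamma_0)$. Hence $\bar w\le C$, and (20) completes the proof. ∎
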